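\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{\large Nonparametric Identification of the Heterogeneous Cox Model:\\
How Many Visits Determine the Subgroups?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of Cox models are often used to look for latent subgroups, usually with
log-linear covariate effects and constant or logistic membership probabilities. This
paper asks whether interval-censored data determine the subgroups when these
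restrictions are removed and only proportional hazards within each subgroup is kept.
For $K$ subgroups, $J$ visit times and a covariate with $I$ values, we prove that almost
every parameter is identified if $(I-K)(J-2K+1)>2K(K-1)$. It is determined up to
finitely many choices at equality, and is not identified otherwise. With constant
membership probabilities the condition becomes $(I-K)(J-K)>K^2-1$. Thus $K$ subgroups
require exactly $2K$ visit times in the first case and $K+1$ in the second. For
continuous and functional covariates we give conditions under which identification
holds for every choice of baseline hazards. In particular, $2K+1$ visit times identify
the model of Lou, Du, Wu and Sun within the unrestricted class whenever its $K$ linear
predictors have a joint density. Finally, any estimator of the conditional survival
function can be converted into an estimator of the subgroups with the same rate of
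convergence, together with a consistent estimator of their number.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Functional covariates; Identifiability;
Interval-censored data; Latent class model; Subgroup analysis.

\section{Introduction}

The Cox model gives all subjects one baseline hazard and one set of covariate effects.
When this is doubtful, a common remedy is to fit a mixture of Cox models and to read its
components as latent subgroups. We study a question that comes before estimation. Are
such subgroups determined by the data, or are they produced by the parametric forms
chosen for the covariate effects and the membership probabilities?

The question is hardest for interval-censored data, in which subjects are seen at
scheduled visits and a failure is only located between two of them (Sun, 2006). However
large the sample, such a study reveals the survival function at finitely many times.
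Arguments that differentiate in time, or let time tend to zero or infinity, cannot be
used.

Our starting point is the work of Lou et al.\ (2026). They proposed a Cox mixture with
subgroup-specific baselines and functional coefficients, and proved consistency and
asymptotic normality of a sieve estimator. In the Alzheimer's Disease Neuroimaging
Initiative (ADNI) they found two subgroups and suggested that these may be distinct
hippocampal phenotypes. Their model assumes log-linear effects and membership that is
independent of the covariates. If the subgroups really differ in hippocampal shape, the
second assumption fails. One would also like to exclude that two log-linear components
merely imitate a nonlinear effect, or a quite different pair of subgroups.

Cox mixtures have also been developed by Rosen and Tanner (1999) and Fei et al.\ (2024),
among others, and Nagpal et al.\ (2021) fitted both the relative risks and the
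membership probabilities by neural networks. The classical identification theory covers
the mixed proportional hazards model (Elbers and Ridder, 1982; Heckman and Singer,
1984). Ridder (1990) and Brinch (2011) studied it for grouped durations, the latter
obtaining nonparametric identification with continuous covariates. In that model the
latent types share the baseline shape and the relative risk, and are independent of the
covariates, so it excludes the heterogeneity considered here. Sanyal and Djangang (2026)
identified a latent class additive hazards model with linear effects and logistic
membership from right-censored data. In the other direction, Liu (2026) showed that
without structure within the classes even the presence of heterogeneity is untestable.

For general latent class models, identification usually rests on three conditionally
independent measurements (Hall and Zhou, 2003; Allman et al., 2009), and having more
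cells than parameters is not enough (Goodman, 1974). Here each subject has a single
failure time. The data form only a two-way table of visits by covariate values, and the
class probabilities may change from one column to the next. We know of no earlier
identification result for Cox mixtures in this setting.

We show that proportional hazards alone identifies the subgroups, and we find the exact
design requirement. Almost every parameter is globally identified as soon as the table
has more cells than the model has parameters, for every $K$ and with no exceptional
table sizes. For continuous and functional covariates we prove results that have no
exceptional baselines and that apply directly to the model of Lou et al.\ (2026). We
then show that the identification is stable enough to give rates of convergence.

The proofs borrow from the geometry of secant varieties. The use of second derivatives
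to pass from local to global uniqueness follows Griffiths and Harris (1979) and
Chiantini and Ciliberto (2002). The link between secant dimensions and unions of
matroids appears in Draisma (2008) and Mohammadi et al.\ (2025). General algebraic
results, such as those of Massarenti and Mella (2024), obtain uniqueness for $K$
components from a dimension statement for $K+1$, and so stop short of the parameter
count. Two features of the Cox model let us reach it. Its survival probabilities behave
as free indeterminates, which makes the matroid bound exact, and its second derivatives
can be analysed explicitly.

The paper proceeds as follows. Section 2 gives the model and an estimation procedure,
and Section 3 states the results. Section 4 applies them to study design and to the ADNI
analysis, and Section 5 discusses what remains open. All proofs are in the Appendices.

\section{Model and Estimation}

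\subsection{Unrestricted Heterogeneous Cox Model and Likelihood Function}

Let $T$ be the failure time, $G\in\{1,\dots,K\}$ the latent subgroup, with $K\ge2$, and
$X$ the collection of all covariates, which may take values in any measurable space.
Assume that
\begin{equation}\label{model}
\Pb(G=k\mid X=x)=\omega_k(x),\qquad
\Lambda(t\mid G=k,X=x)=\Lambda_k(t)\,r_k(x),
\end{equation}
where $\omega_k$ and $r_k$ are arbitrary positive measurable functions with
$\sum_k\omega_k=1$. We call this \emph{Model V}, for varying membership. \emph{Model C}
is the submodel in which the $\omega_k$ are constant. The model of Lou et al.\ (2026) is
the part of Model C in which $X=\{\bm W,\bm Z,H(\cdot)\}$ and
\begin{equation}\label{lou}
\log r_k(X)=\text{const}_k+\bm W^\top\bm\beta+\bm Z^\top\bm\alpha_k
+\int_0^1H(u)\gamma_k(u)\,du .
\end{equation}

Visits are scheduled at $0<t_1<\dots<t_J$, and $t_0=0$. Each subject attends a recorded
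subset of them, which is independent of $(T,G)$ given $X$ and contains each visit with
positive conditional probability. Thus $J$ counts the visit times in the study, and an
individual subject may attend only one. We assume that each $\Lambda_k$ is finite and
strictly increasing along $t_0,\dots,t_J$, and fix its scale by $\Lambda_k(t_J)=1$. Then
$\lambda_k=\{\Lambda_k(t_j)\}_{j=0}^J$ belongs to
$$
\mathcal B=\{\lambda\in\R^{J+1}:0=\lambda_0<\lambda_1<\dots<\lambda_J=1\},
$$
which we regard as an open subset of $\R^{J-1}$. For
$\bm\lambda=(\lambda_1,\dots,\lambda_K)\in\mathcal B^K$, put
$$
e_k(r_k)=\{\exp(-\lambda_{kj}r_k)\}_{j=0}^J,\qquad
\Psi_{\bm\lambda}(w,r)=\sum_{k=1}^Kw_ke_k(r_k).
$$
With $S(t\mid x)=\Pb(T>t\mid X=x)$, the vector of survival probabilities is
$$
s(x)=\{S(t_j\mid x)\}_{j=0}^J=\Psi_{\bm\lambda}\{\omega(x),r(x)\}.
$$
A subject with censoring interval $(L,R]$ contributes $S(L\mid X)-S(R\mid X)$ to the
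likelihood, and $s_j(x)$ is the event-free fraction among those with $X=x$ who attend
visit $j$. Hence the law of the data determines $s(X)$ almost surely and carries no
further information about \eqref{model}.

We say that a model is \emph{identified within Model V} (or C) if every member of that
class with at most $K$ subgroups and the same $s(X)$ has exactly $K$ subgroups and, for
almost every $x$, the same triples $\{\lambda_k,\omega_k(x),r_k(x)\}$ up to order. If
the $\lambda_k$ are distinct, one ordering serves for all $x$. If two of them coincide,
those labels can be exchanged on any set of covariate values, so no more can be asked.

\subsection{Two-Step Estimation}

Given $n$ independent subjects, let $\widehat s$ be any estimator of $s$. For example,
one may regress $\mathbb I(T>t_j)$ on $X$ among those who attend visit $j$. Fix
$0<\delta<1/J$ and let $\mathcal B_\delta$ contain the members of $\mathcal B$ whose
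increments are at least $\delta$. For a candidate number $K'$ of subgroups, define
\begin{equation}\label{crit}
D_n(K')=\min_{\bm\lambda'\in\mathcal B_\delta^{K'}}\ \frac1n\sum_{i=1}^n\
\min_{w,r}\ \|\widehat s(X_i)-\Psi_{\bm\lambda'}(w,r)\|,
\end{equation}
where $w$ ranges over the closed probability simplex and $r$ over
$[\delta,1/\delta]^{K'}$. Let $\widehat K$ be the smallest $K'\le K_{\max}$ with
$D_n(K')\le\eta_n$, or $K_{\max}$ if there is none. Let $\widehat{\bm\lambda}$ attain
$D_n(\widehat K)$, and let $\{\widehat\omega(x),\widehat r(x)\}$ minimize
$\|\widehat s(x)-\Psi_{\widehat{\bm\lambda}}(w,r)\|$ over the same sets.

\section{Identifiability and Asymptotic Properties}

First let $X$ take $I$ values, each with positive probability. The data then determine
$IJ$ probabilities. Model V has $K(J-1)+(2K-1)I$ parameters and Model C has $K(I+J)-1$.
The number of probabilities minus the number of parameters is, respectively,
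$$
\Delta_V=(I-K)(J-2K+1)-2K(K-1),\qquad
\Delta_C=(I-K)(J-K)-(K^2-1).
$$

\begin{theorem}\label{thm1}
Consider Model V with $\Delta=\Delta_V$, or Model C with $\Delta=\Delta_C$. For Lebesgue
almost every parameter the following hold.
\begin{enumerate}
\item[(i)] If $\Delta>0$, the parameter is identified within the model.
\item[(ii)] If $\Delta=0$, only finitely many parameters give the same law of the data.
\item[(iii)] If $\Delta<0$, the parameters that give the same law contain a manifold of
dimension at least $-\Delta$.
\end{enumerate}
\end{theorem}

The inequality $\Delta_V\ge0$ forces $J\ge2K$ and $I\ge K+1$. Both minima are attained
in part (i): $J=2K$ suffices when $I>2K^2-K$, and $I=K+1$ suffices when $J\ge2K^2$.
Similarly, $\Delta_C\ge0$ forces $I,J\ge K+1$, and either may equal $K+1$ when the other
is at least $K^2+K$.

Theorem~\ref{thm1} extends to general covariates by sampling $I$ covariate values.

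\begin{corollary}\label{cor1}
Let $\Pi$ be a distribution on Model V (or C), jointly measurable with $x$, and fix $I$
with $\Delta>0$. Suppose that for almost every independent sample $x_1,\dots,x_I$ of
$X$, the parameter of the corresponding table has a Lebesgue density under $\Pi$. Then
$\Pi$-almost every model is identified within Model V (or C).
\end{corollary}

For instance, let $X$ be a single continuous covariate. Draw the baselines from a
density, and the log relative risks and log membership odds from independent Gaussian
processes with strictly positive definite kernels. Then $2K$ visits almost surely
identify the model.

These statements exclude a null set of models, which could contain a given structured
model. The next theorem excludes no baselines and imposes only an explicit condition on
the covariate effects. We use either of the following.
\begin{description}
\item[(A1)] $J\ge2K$, and $\{\omega_1(X),\dots,\omega_{K-1}(X),r_1(X),\dots,r_K(X)\}$
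has a Lebesgue density.
\item[(A2)] $J\ge2K+1$, the $\omega_k$ are constant, and $\{r_1(X),\dots,r_K(X)\}$ has a
Lebesgue density.
\end{description}
Condition (A2) is designed for \eqref{lou}. With nondegenerate Gaussian covariates, for
example, its density requirement says that the $K$ vectors
$(\bm\beta,\bm\alpha_k,\gamma_k)$ are linearly independent.

\begin{theorem}\label{thm2}
Let $\bm\lambda\in\mathcal B^K$ be arbitrary.
\begin{enumerate}
\item[(i)] Under (A1) or (A2), the model is identified within Model V.
\item[(ii)] Suppose $2\le J\le2K-1$. There is an open set
$\mathcal R\subset(0,\infty)^K$ with null complement that has the following property. If
$\{\omega(X),r(X)\}$ lies in a compact subset of $(0,1)^K\times\mathcal R$, then every
$\widetilde{\bm\lambda}$ near $\bm\lambda$ is the baseline of a member of Model V with
the same law of the data.
\end{enumerate}
\end{theorem}

The competing models in part (i) need satisfy neither (A1) nor (A2), nor any smoothness
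condition. Part (ii) shows that the number $2K$ in (A1) cannot be lowered, and that the
number $2K+1$ in (A2) can be lowered by at most one.

\begin{theorem}\label{thm3}
Assume (A1) or (A2), with $K\le K_{\max}$, $\lambda_k\in\mathcal B_\delta$ and
$r_k(X)\in[\delta,1/\delta]$ for all $k$. Suppose that
$n^{-1}\sum_i\|\widehat s(X_i)-s(X_i)\|=O_p(\epsilon_n)$, $\eta_n\to0$ and
$\epsilon_n/\eta_n\to0$. Then
\begin{enumerate}
\item[(i)] $\Pb(\widehat K=K)\to1$;
\item[(ii)] after relabelling, $\|\widehat{\bm\lambda}-\bm\lambda\|=O_p(\epsilon_n)$;
\item[(iii)] for almost every $x$ at which $\|\widehat s(x)-s(x)\|=O_p(\epsilon_n)$, the
triples $\{\widehat\lambda_k,\widehat\omega_k(x),\widehat r_k(x)\}$ are within
$O_p(\epsilon_n)$ of the true triples, up to order.
\end{enumerate}
\end{theorem}

In terms of pointwise rates, recovering the subgroups is therefore no harder than
predicting survival.

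\section{An Application to Study Design}

Table~\ref{tab} evaluates the condition of Theorem~\ref{thm1}(i). A two-arm trial
without other covariates does not identify two subgroups, however often the patients are
seen. A three-arm trial does so with eight visits, or with six if membership is known to
be independent of the arm, as it is for pre-existing subgroups under randomization.

\begin{table}[h]
\centering
\caption{Smallest number of visit times $J$ with $\Delta>0$. A dash means that no $J$
suffices.}\label{tab}
\begin{tabular}{cc cccccccc}
\toprule
$K$ & Model & $I=2$ & 3 & 4 & 5 & 6 & 7 & 10 & 16\\
\midrule
2 & V & -- & 8 & 6 & 5 & 5 & 4 & 4 & 4\\
2 & C & -- & 6 & 4 & 4 & 3 & 3 & 3 & 3\\
3 & V & -- & -- & 18 & 12 & 10 & 9 & 7 & 6\\
3 & C & -- & -- & 12 & 8 & 6 & 6 & 5 & 4\\
\bottomrule
\end{tabular}
\end{table}

For the ADNI analysis, suppose that the two-subgroup model \eqref{lou} is correct and
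that its two linear predictors have a joint density. By Theorem~\ref{thm2}(i), five
visit times then exclude every other Cox mixture with one or two subgroups, including
those with nonlinear effects and those in which membership depends on hippocampal shape.
Log-linearity and constant membership thus become restrictions that the data can check.
The candidate models of Lou et al.\ (2026) had up to five subgroups. For five subgroups
the same guarantee holds with eleven visit times, and Theorem~\ref{thm2}(ii) shows that
it can fail with nine. These are statements about the design; we have not reanalysed the
data.

\section{Discussion and Concluding Remarks}

We have shown that the subgroups of a Cox mixture can be identified from finitely many
visits with no assumption on the form of the baselines, the relative risks or the
membership probabilities. The essential assumption is proportional hazards within each
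subgroup. As usual, $K$ is the smallest number of subgroups that explains the data,
since a subgroup can always be split.

Two boundary cases remain open. When $\Delta=0$ we have proved finiteness but have not
decided uniqueness. We also do not know whether $J=2K$ suffices in (A2).

The constants in Theorem~\ref{thm3} depend on the true model and may be large when the
subgroups are similar or the design is near the threshold. We do not claim that
$\epsilon_n$ is the best rate for the baselines. Their efficient estimation, and the
computation of \eqref{crit}, deserve further study.

\appendix
\section{Preliminary Results}

We write $\odot$ for the entrywise product, take powers and ratios of vectors entrywise,
and let $\one$ be a vector of ones. A property is \emph{generic} if it holds on an open
set with null complement. On a connected open set, a nonzero analytic function is
generically nonzero, and an analytic matrix generically has its maximal rank. We use two
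published results.

\medskip\noindent\textbf{Base packing} (Edmonds, 1965). A matroid on $E$ with rank
function $\rho$ has $K$ disjoint bases if and only if
$|E\setminus S|+K\rho(S)\ge K\rho(E)$ for all $S\subset E$.

\medskip\noindent\textbf{Definable selection} (Wilkie, 1996; van den Dries, 1998,
Chapters 3, 6 and 7). Call a set definable if it is obtained by Boolean operations and
projections from finitely many equations and inequalities built from real polynomials
and the exponential function. A definable set is Borel, and is finite if it is discrete.
If a definable subset of $\R^a\times\R^b$ projects onto a set of positive measure in
$\R^a$, then it contains the graph of a $C^2$ map on a nonempty open subset of $\R^a$.

\begin{lemma}\label{lem:exp}
Let $y_1,\dots,y_m$ be real polynomials in $\theta$ that are linearly independent modulo
constants. If $f(\theta,z)$ is a nonzero polynomial, then
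$f(\theta,e^{y_1(\theta)},\dots,e^{y_m(\theta)})$ is not identically zero.
\end{lemma}

\begin{proof}
The function is a finite sum $\sum_hf_h(\theta)e^{g_h(\theta)}$, with nonzero
polynomials $f_h$ and polynomials $g_h$ whose pairwise differences are nonconstant. Both
properties persist on a generic line. At infinity on that line one term dominates.
\end{proof}

\begin{lemma}\label{lem:vdm}
Let $\bm\lambda\in\mathcal B^K$, and let $m_k\ge0$ be integers with
$m=\sum_km_k\le J+1$. For generic $r$, the derivatives $e_k^{(h)}(r_k)$, $0\le h<m_k$,
$1\le k\le K$, are linearly independent.
\end{lemma}

\begin{proof}
Expand the determinant of the first $m$ rows along the $K$ blocks of columns. Each
ordered partition $(S_1,\dots,S_K)$ of the rows with $|S_k|=m_k$ contributes a product
of nonzero Vandermonde determinants times
$\exp(-\sum_kr_k\sum_{j\in S_k}\lambda_{kj})$. Each $\lambda_k$ is strictly increasing,
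so the partition into consecutive blocks is the only one that minimizes
$(\sum_{j\in S_k}\lambda_{kj})_{k=1}^K$ lexicographically. Its term cannot cancel.
\end{proof}

Next let $\Phi(\theta)=\sum_{a=1}^mv_a(\theta)\in\R^N$, $m\ge2$, where the $v_a$ are
analytic and linearly independent and $D\Phi$ is injective. Put
$$
\mathcal T=\operatorname{im}D\Phi,\qquad
\mathcal F=\{D\Phi\,u:D^2\Phi(u,u')\in\mathcal T\text{ for all }u'\},\qquad
\mathcal S=\spn(v_1,\dots,v_m).
$$
For a direction $u$, let $\dot{\mathcal S}_u:\mathcal S\to\R^N/\mathcal S$ be the linear
map that sends $v_a$ to the class of $Dv_a\,u$. Call the frame $(v_a)$ \emph{separating}
if the kernels of those $\dot{\mathcal S}_u$ that have rank one are exactly the $m$
hyperplanes $\spn(v_b:b\ne a)$.

\begin{lemma}\label{lem:geo}
Let $\widetilde\Phi=\sum_a\widetilde v_a$ be a second such map, and suppose that
$\Phi=\widetilde\Phi\circ h$ on an open set, where $h$ is a $C^2$ diffeomorphism. Then
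$\mathcal F=\widetilde{\mathcal F}\circ h$. If also
$\mathcal S=\widetilde{\mathcal S}\circ h$ on this set and both frames are separating,
then at each point the $v_a$ are a permutation of the $\widetilde v_a\circ h$.
\end{lemma}

\begin{proof}
By the chain rule the two tangent spaces agree, and
$D^2\Phi(u,u')\equiv D^2\widetilde\Phi(Dh\,u,Dh\,u')$ modulo $\mathcal T$. This proves
the first claim. By the product rule, $\dot{\mathcal S}_u$ is unchanged under a $C^1$
change of frame. The two frames therefore determine the same $m$ hyperplanes.
Intersecting these $m-1$ at a time shows that they span the same $m$ lines. The frames
have the same sum $\Phi$, so the scale factors are all one.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm1}}

Drop the constraint that the weights sum to one, and write them as exponentials. In
Model V the set of cells is $E=\{0,\dots,J\}\times\{1,\dots,I\}$. One subgroup has
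parameter $\xi=(a,r,\lambda)\in\R^I\times(0,\infty)^I\times\mathcal B$ and log table
$$
Y(\xi)_{ji}=a_i-\lambda_jr_i .
$$
In Model C all $a_i$ equal one scalar, and the cells of row $0$ are merged into a single
cell $o$. With $N=|E|$ and $d=\dim\xi$,
$$
(N,d)=(IJ+I,\ 2I+J-1)\ \text{ in Model V},\qquad
(N,d)=(IJ+1,\ I+J)\ \text{ in Model C}.
$$
In both cases $N-Kd=\Delta$. For $\theta=(\xi_1,\dots,\xi_K)$, let $M_k=\exp Y(\xi_k)$
and $\Phi(\theta)=\sum_kM_k$. Row $0$ of $\Phi$ records the total weight. Rescaling the
weights, column by column in Model V, rescales $\Phi$ in the same way. It therefore
suffices to prove the theorem for the fibres of $\Phi$.

Part (iii) follows from the constant rank theorem on the generic set where $D\Phi$ has
maximal rank, which is at most $N$. From now on $\Delta\ge0$. Then $I,J\ge3$, and
$J\ge2K$ in Model V.

Write a direction at $\xi$ as $u=(p,b,c)$, where $c$ belongs to
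$\mathcal C=\{c\in\R^{J+1}:c_0=c_J=0\}$ and $p_i$ does not depend on $i$ in Model C. The
matrix $B(\xi)=DY(\xi)$ is given by
$$
(Bu)_{ji}=p_i-\lambda_jb_i-c_jr_i .
$$
Rows $0$ and $J$ show that $B$ is injective. Let $\mathcal Y(\xi)$ be its image. For
$z=(z_1,\dots,z_K)$ with $z_k\in\R^E$, put
$$
A(\theta,z)=[\diag(z_1)B(\xi_1),\dots,\diag(z_K)B(\xi_K)],
$$
so that $D\Phi=A(\theta,M)$. The $KN$ entries of the $Y(\xi_k)$ are linearly independent
polynomials modulo constants. Lemma~\ref{lem:exp} thus gives the following principle.
\begin{description}
\item[(P)] A polynomial in $(\theta,z)$ that is nonzero somewhere is nonzero at
$\{\theta,M(\theta)\}$ for generic $\theta$.
\end{description}

\medskip\noindent\textbf{Step 1: the rank of $D\Phi$.}
Consider the matroid on $E$ formed by the rows of $B(\xi)$ at a generic $\xi$. It has
rank $d$. The space $\mathcal Y(\xi)$ is unchanged if we drop the constraint $c_J=0$ or
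rescale $\lambda$. In Model V it is also unchanged if we drop $c_0=0$ or add a constant
to $\lambda$. Hence the matroid is invariant under permutations of the columns and of
rows $1,\dots,J$, and in Model V under permutations of all rows.

The function $f(S)=|E\setminus S|+K\rho(S)$ is submodular. The union of its minimizers
is therefore a minimizer, and it is invariant under these permutations. In Model V the
only invariant sets are $\emptyset$ and $E$, where $f$ equals $N$ and $Kd$.

In Model C there are also $\{o\}$ and $E'=E\setminus\{o\}$. The set $E'$ has rank $d$.
Indeed, suppose $Bu$ vanishes on $E'$, that is,
$p\one\one^\top=\lambda b^\top+cr^\top$ on rows $1,\dots,J$. Multiply on the left by a
vector orthogonal to $\lambda$ but not to $\one$, and on the right by one orthogonal to
$r$ but not to $\one$. This gives $p=0$, so $Bu=0$. Hence $f(\{o\})=N-1+K$ and
$f(E')=1+Kd$.

In both models $\min f\ge Kd$, so there are disjoint bases $S_1,\dots,S_K$. Take all
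$\xi_k$ equal to one generic $\xi$, and let $z_k$ be the indicator of $S_k$. Then
$A(\theta,z)$ has rank $Kd$. By (P), $D\Phi$ is generically injective.

If $\Delta=0$, Sard's theorem now shows that $\Phi(\theta)$ is a regular value for
almost every $\theta$. Its fibre is discrete and definable, hence finite. This proves
(ii).

For the rest of the proof $\Delta>0$. Then the bases can be chosen to avoid any given
cell. In Model V this follows from $N>Kd$ and transitivity. In Model C we have
$|E'|\ge Kd$, so the argument above, applied to the matroid on $E'$, gives $K$ disjoint
bases that avoid $o$. Exchanging $o$ into one of them frees a cell of $E'$, and by
transitivity any cell of $E'$.

Consequently, for generic $(\theta,z)$ the matrix $A$ keeps rank $Kd$ when any one row
is deleted. It then has a left null vector $\nu$ with no zero entry. The tables
$\sigma_k=\nu\odot z_k$ are orthogonal to $\mathcal Y(\xi_k)$, and
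$A(\theta,\sigma)=\diag(\nu)A(\theta,z)$. We conclude that, for almost every $\theta$,
\begin{equation}\label{full}
A(\theta,\sigma)\text{ has rank }Kd\text{ for generic }
\sigma\in\textstyle\prod_k\mathcal Y(\xi_k)^\perp .
\end{equation}

\medskip\noindent\textbf{Step 2: second derivatives of one subgroup.}
For $\sigma\in\R^E$ define the quadratic form
$$
Q_{\xi,\sigma}(u)=\sum_{(j,i)\in E}\sigma_{ji}\{(Bu)_{ji}^2-2c_jb_i\}.
$$
Direct differentiation gives
\begin{equation}\label{second}
\ip{\nu}{D^2\Phi(u,u)}=\sum_kQ_{\xi_k,\,\nu\odot M_k}(u_k).
\end{equation}
Let $\kappa=I+1-\min(I,J)$ in Model V and $\kappa=1$ in Model C. We prove two claims.
\begin{description}
\item[(a)] For every $\sigma\perp\mathcal Y(\xi)$, the kernel of $Q_{\xi,\sigma}$ meets
$\{b=0,c=0\}$ in a space of dimension at least $\kappa$, and contains $(\one,0,0)$.
\item[(b)] For almost every $\xi$, some $\sigma\perp\mathcal Y(\xi)$ gives
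$Q_{\xi,\sigma}$ rank $d-\kappa$.
\end{description}

\emph{Model C.} Set $b_i=r_i\bar b_i$, $c_j=\lambda_j\bar c_j$ and
$\tau_{ji}=\sigma_{ji}\lambda_jr_i$ for $j\ge1$, so that $\bar c_J=0$. Orthogonality to
$\mathcal Y$ says that $\tau$ has zero row and column sums and that the entries of
$\sigma$, including $\sigma_o$, sum to zero. The terms in $p$ then cancel, which proves
(a), and
$$
Q=\sum_{j\ge1,\,i}\tau_{ji}(\lambda_jr_i-1)(\bar b_i+\bar c_j)^2 .
$$
Fix $\lambda$ and take $\tau_{ji}=\phi_j\psi_i$, where $\phi$ and $\psi$ sum to zero,
have no zero entry, and $\sum_j\phi_j\lambda_j\ne0$. The determinant of $Q$ in the
variables $(\bar b,\bar c)$ is a polynomial in $r$. Its homogeneous part of degree $d-1$
is the determinant of
$$
\sum_{j,i}(\phi_j\lambda_j)(\psi_ir_i)(\bar b_i+\bar c_j)^2 .
$$
This form is nondegenerate when $\sum_i\psi_ir_i\ne0$. Indeed, for a vector in its
kernel, the equations from the $\bar b_i$ show that all $\bar b_i$ have a common value
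$\bar b_*$. Those from the $\bar c_j$ give $\bar c_j=-\bar b_*$ for $j<J$. The first
equations then reduce to $\phi_J\bar b_*=0$. This proves (b).

\emph{Model V.} Let $\sigma_i\in\R^{J+1}$ now denote column $i$ of $\sigma$.
Orthogonality to $\mathcal Y$ says that $\sigma_i\perp\one,\lambda$ for all $i$ and
$\sum_ir_i\sigma_i=0$. In particular $\operatorname{rank}\sigma\le\min(I,J)-1$. With
$\mu_i=\ip{\sigma_i}{\lambda^2}$,
$$
Q=\sum_i\Big\{\mu_ib_i^2-2(r_ip_i+b_i)\ip{\sigma_i}{c}
+2r_ib_i\ip{\sigma_i}{\lambda\odot c}+r_i^2\ip{\sigma_i}{c^2}\Big\}.
$$
The kernel contains every $(p,0,0)$ with $\sum_ir_ip_i\sigma_i=0$, which proves (a).

For (b), fix $\lambda$ and put $\tau_i=r_i\sigma_i$. The constraints become
$\tau_i\perp\one,\lambda$ and $\sum_i\tau_i=0$, and do not involve $r$. A generic such
$\tau$ has rank $\min(I,J)-1$, satisfies $\ip{\tau_i}{\lambda^2}\ne0$ for all $i$, and
has no zero entry in $\tau_1$. In the coordinates $g_i=r_ip_i+b_i$,
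$b_i'=b_i+r_i\ip{\sigma_i}{\lambda\odot c}/\mu_i$ and $c$,
$$
Q=\sum_i\mu_ib_i'^2-2\ip{\sigma g}{c}+q(c),\qquad
q=\sum_ir_iq_i,\qquad
q_i(c)=\ip{\tau_i}{c^2}-\frac{\ip{\tau_i}{\lambda\odot c}^2}{\ip{\tau_i}{\lambda^2}} .
$$
Let $U=\{c\in\mathcal C:\tau^\top c=0\}$, and suppose for the moment that $q$ is
nondegenerate on $U$. A vector in the kernel of $Q$ has $b'=0$ and $c\in U$. Pairing it
with directions in $U$ gives $c=0$, and hence $b=0$. Finally $\sigma g$ is orthogonal to
$\mathcal C$, $\one$ and $\lambda$, so $\sigma g=0$. The kernel thus has dimension
$I-\operatorname{rank}\sigma=\kappa$.

It remains to check nondegeneracy. If $I\ge J$, then $U=\{0\}$. If $I<J$, consider the
nondegenerate bilinear form $\mathsf B(c,c')=\sum_j\tau_{1j}c_jc_j'$ on $\R^{J+1}$. It
satisfies
$$
\mathsf B(\one,\one)=\mathsf B(\one,\lambda)=0,\qquad \mathsf B(\lambda,\lambda)\ne0 .
$$
On the hyperplane $\tau_1^\perp=\{c:\mathsf B(c,\one)=0\}$ its kernel is $\R\one$. Since
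$q_1(c)=\mathsf B(c,c)-\mathsf B(c,\lambda)^2/\mathsf B(\lambda,\lambda)$, the kernel of
$q_1$ on this hyperplane is $\spn(\one,\lambda)$. So $q_1$ is nondegenerate on
$\tau_1^\perp\cap\mathcal C$. The vectors $\tau_2,\dots,\tau_{I-1}$ are free in
$\{\one,\lambda\}^\perp$, which is dual to $\mathcal C$. Hence $U$ is a generic subspace
of $\tau_1^\perp\cap\mathcal C$ of codimension $I-2$, and $q_1$ is nondegenerate on it.
The determinant of $q$ on $U$ is therefore a nonzero polynomial in $r$. This proves (b).

\medskip\noindent\textbf{Step 3: the space $\mathcal F$.}
By \eqref{full} and (b), we can choose $\theta$ and
$\sigma\in\prod_k\mathcal Y(\xi_k)^\perp$ such that $A(\theta,\sigma)$ has rank $Kd$ and
every $Q_{\xi_k,\sigma_k}$ has rank $d-\kappa$. The polynomial vector
$$
\nu(\theta,z)=\det(A^\top A)\one-A\operatorname{adj}(A^\top A)A^\top\one
$$
always satisfies $A^\top\nu=0$. At $z=\sigma$ we have $A^\top\one=0$, so $\nu$ is a
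nonzero multiple of $\one$ there. Apply (P) to suitable minors of the forms
$Q_{\xi_k,\nu\odot z_k}$. For generic $\theta$ we obtain a vector $\nu\perp\mathcal T$
for which every $Q_{\xi_k,\nu\odot M_k}$ has rank at least $d-\kappa$. By (a), their
kernels lie in $\{b=0,c=0\}$.

Now choose the frame $(v_a)$. In Model C it consists of the $M_k$. In Model V it
consists of the $v_{ki}$, where $v_{ki}$ is $M_k$ with all columns other than $i$ set to
zero. In both cases the frame sums to $\Phi$, and its span $\mathcal S$ is the image of
the directions with $b=0$ and $c=0$. By \eqref{second}, the previous paragraph and (a),
$$
\spn(M_1,\dots,M_K)\subset\mathcal F\subset\mathcal S
$$
for generic $\theta$. Hence \emph{$\mathcal F$ determines $\mathcal S$}. In Model C they
are equal. In Model V, $\mathcal S$ is the direct sum of the projections of $\mathcal F$
onto the $I$ columns.

\medskip\noindent\textbf{Step 4: the frame is generically separating.}
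In Model C, injectivity of $D\Phi$ shows that the vectors $DM_k\,u$ with
$(b_k,c_k)\ne0$ are linearly independent modulo $\mathcal S$. The others lie in
$\mathcal S$. So $\dot{\mathcal S}_u$ has rank one exactly when one subgroup has
$(b_k,c_k)\ne0$, and the claim follows.

In Model V, the direction $\partial/\partial r_{ki}$ gives a map of rank one whose
kernel is the hyperplane omitting $v_{ki}$. Conversely, let $\dot{\mathcal S}_u$ have
rank one. It acts column by column and $I\ge3$, so it vanishes on two columns $i$ and
$i'$. Viewing $v_{ki}$ as a vector in $\R^{J+1}$, vanishing on column $i$ implies
$$
c_k\in\spn\{\one,\ \lambda_k,\ v_{li}/v_{ki}\ (l\ne k)\}\qquad\text{for every }k,
$$
and likewise for $i'$. The vectors $\one$ and $\lambda_k$ and the ratios for the two
columns number $2K\le J+1$. By (P), after clearing denominators, they are generically
independent. So $c_k\in\spn(\one,\lambda_k)\cap\mathcal C=\{0\}$. Then
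$\dot{\mathcal S}_u$ sends each $v_{ki}$ to $-b_{ki}\lambda_k\odot v_{ki}$. The vectors
$\lambda_k\odot v_{ki}$ are independent modulo $\mathcal S$ because $D\Phi$ is
injective. Thus exactly one $b_{ki}$ is nonzero, as required.

\medskip\noindent\textbf{Step 5: conclusion.}
Let $\Theta^*$ be an open set with null complement on which $D\Phi$ is injective, the
conclusions of Steps 3 and 4 hold, and the $\lambda_k$ are distinct. Suppose that, for a
set of $\theta$ of positive measure, the fibre contains a point that is not a
relabelling of $\theta$. Definable selection gives a $C^2$ map $h$ on an open set such
that $\Phi\circ h=\Phi$ and $h(\theta)$ is never a relabelling of $\theta$. On
$\Theta^*$ the derivative $Dh$ is invertible. After shrinking the domain, $h$ is
therefore a diffeomorphism between open subsets of $\Theta^*$.

By Lemma~\ref{lem:geo}, the spaces $\mathcal F$ at $\theta$ and $h(\theta)$ agree. By
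Step 3 so do the spaces $\mathcal S$. By Step 4 and Lemma~\ref{lem:geo}, the two frames
agree up to order. In Model C, $M_k$ determines $\xi_k$. In Model V, $v_{ki}$ determines
$i$ and $(a_{ki},r_{ki},\lambda_k)$, and the distinct $\lambda_k$ force the same
permutation in every column. Thus $h(\theta)$ is a relabelling of $\theta$, a
contradiction.

Finally, a model with fewer than $K$ subgroups can be written with $K$ by splitting one
of them. It then has two equal baselines, so it is not a relabelling of a point of
$\Theta^*$. This proves (i). \qed

\subsection{Proof of Corollary~\ref{cor1}}

By Theorem~\ref{thm1} and Fubini's theorem, $\Pi$-almost every model has distinct
$\lambda_k$ and an identified table at almost every $(x_1,\dots,x_I)$. A competing model
with the same $s(X)$ has the same table at almost every such tuple, and so agrees with
the true model there up to a permutation. The permutation is fixed by the baselines and
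does not depend on the tuple. \qed

\subsection{Proof of Theorem~\ref{thm2}}

Write $\mathcal T(r)=\spn\{e_k(r_k),e_k'(r_k):k\le K\}$. In this subsection and the
next, ``almost every $(w,r)$'' has the following meaning. In case (A1) it refers to
Lebesgue measure on $(0,\infty)^{2K}$, which by homogeneity in $w$ is equivalent to
restricting $w$ to the simplex. In case (A2) it means any fixed positive probability
vector $w$ and almost every $r$.

\begin{proposition}\label{prop}
Fix $\bm\lambda,\widetilde{\bm\lambda}\in\mathcal B^K$, with $J\ge2K$ in case (A1) and
$J\ge2K+1$ in case (A2). For almost every $(w,r)$, each solution
$(\widetilde w,\widetilde r)\in[0,\infty)^K\times(0,\infty)^K$ of
$\Psi_{\bm\lambda}(w,r)=\Psi_{\widetilde{\bm\lambda}}(\widetilde w,\widetilde r)$ makes
$(\widetilde{\bm\lambda},\widetilde w,\widetilde r)$ a relabelling of
$(\bm\lambda,w,r)$.
\end{proposition}

\begin{proof}
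Otherwise definable selection gives a $C^2$ solution $h=(\widetilde w,\widetilde r)$ on
an open set that is nowhere a relabelling. It is a function of $(w,r)$ in case (A1) and
of $r$ in case (A2).

\emph{Case (A1).} This is an analytic version of the classical fact that secant spaces
of curves can be recovered from tangent spaces (Chiantini and Ciliberto, 2002). By
Lemma~\ref{lem:vdm}, for generic $r$ the space $\mathcal T(r)$ has dimension $2K$ and
contains no $e_k''$. Hence $D\Psi_{\bm\lambda}$ is generically injective, and we may
assume that $h$ is a diffeomorphism. After shrinking, $\widetilde w>0$ and the same
independence holds for $\widetilde{\bm\lambda}$ at $\widetilde r$. For directions
$u,u'$ with $r$-components $b,b'$,
$$
D^2\Psi_{\bm\lambda}(u,u')\equiv\sum_kw_kb_kb_k'e_k''\pmod{\mathcal T}.
$$
Thus $\mathcal F=\spn(e_1,\dots,e_K)$, which is the span $\mathcal S$ of the frame
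$v_k=w_ke_k$. The map $\dot{\mathcal S}_u$ sends $v_k$ to $w_kb_ke_k'$, and the $e_k'$
are independent modulo $\mathcal S$. So the frame is separating, and the same holds for
the second model. By Lemma~\ref{lem:geo} the two frames agree up to order. Since $v_k$
determines $(w_k,r_k,\lambda_k)$, this is a contradiction.

\emph{Case (A2).} Write
$\varphi(r)=\sum_kw_ke_k(r_k)=\sum_l\widetilde w_l\widetilde e_l(\widetilde r_l)$ and
$\partial_k=\partial/\partial r_k$, and let $\widetilde{\mathcal T}$ be the span of the
$\widetilde e_l$ and $\widetilde e_l'$.

We first show that no $C^2$ solution has $D\widetilde r$ singular throughout an open
set. If one did, the constant rank theorem would give a nonconstant curve along which
$\widetilde r$ is constant. On this curve, $\varphi$ and all
$\partial_k\varphi=w_ke_k'(r_k)$ lie in the fixed space $\widetilde{\mathcal T}$, whose
dimension is at most $2K$. Some $r_k$ ranges over an interval. The corresponding vectors
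$e_k'(r_k)$ span $\{y:y_0=0\}$, because $\lambda_{k1},\dots,\lambda_{kJ}$ are distinct
and nonzero. Since $\varphi_0=1$, we would have
$\widetilde{\mathcal T}=\R^{J+1}$, which is impossible.

It follows that no $\widetilde w_l$ vanishes on an open set, for there we could replace
$\widetilde r_l$ by a constant. After shrinking, $\widetilde w>0$ and $\widetilde r$ is
a diffeomorphism. Since $2K+2\le J+1$, Lemma~\ref{lem:vdm} lets us assume further that
the $\widetilde e_l$ and $\widetilde e_l'$, together with any two of the
$\widetilde e_l''$, are independent.

We now use the vanishing of the mixed derivatives of $\varphi$, as in the classical
theory of translation manifolds. Put $C_{lk}=\partial_k\widetilde r_l$ and
$y_l=\widetilde w_l\widetilde e_l''$. For $k\ne k'$,
$$
0=\partial_k\partial_{k'}\varphi\equiv\sum_lC_{lk}C_{lk'}y_l
\pmod{\widetilde{\mathcal T}} .
$$
The $y_l$ are pairwise independent modulo $\widetilde{\mathcal T}$. So at each point
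there are $\nu,\nu'\perp\widetilde{\mathcal T}$ such that $\ip{\nu}{y_l}\ne0$ and the
ratios $\chi_l=\ip{\nu'}{y_l}/\ip{\nu}{y_l}$ are distinct. Both
$C^\top\diag(\ip{\nu}{y_l})C$ and $C^\top\diag(\ip{\nu'}{y_l})C$ are diagonal, and hence
so is $C^{-1}\diag(\chi_l)C$. Each column of $C$ therefore has exactly one nonzero
entry. After relabelling, $\widetilde r_k=\phi_k(r_k)$ on a small box, with
$\phi_k'\ne0$.

For $k\ne l$, the coefficient of $\widetilde e_k'$ in $\partial_k\partial_l\varphi=0$ is
now $\phi_k'\partial_l\widetilde w_k$. So $\widetilde w_k$ depends only on $r_k$. As
$\sum_k\widetilde w_k=1$, every $\widetilde w_k$ is constant. Differentiating $\varphi$
in $r_k$ gives
$$
w_k\lambda_{kj}e^{-\lambda_{kj}r_k}
=\widetilde w_k\phi_k'(r_k)\widetilde\lambda_{kj}
e^{-\widetilde\lambda_{kj}\phi_k(r_k)},\qquad j=1,\dots,J.
$$
The ratio of the equations for $j=1$ and $j=2$ shows that $\phi_k(r_k)=p+qr_k$.
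Comparing exponents gives $\lambda_k=q\widetilde\lambda_k$, so $q=1$ by the
normalization. Then $w_k=\widetilde w_ke^{-p\lambda_{kj}}$ for $j=1,2$, whence $p=0$ and
$\widetilde w_k=w_k$. This is a relabelling, a contradiction.
\end{proof}

To prove part (i), take a competing model and, if it has fewer than $K$ subgroups, add
some with weight zero. Apply Proposition~\ref{prop} with its baselines. By the density
assumption, $\{\omega(X),r(X)\}$ almost surely avoids the exceptional set. The two
models thus have the same triples, and in particular no weight is zero.

For part (ii), use Lemma~\ref{lem:vdm} with $m_k\le2$ and $\sum_km_k=J+1$. It gives an
open set $\mathcal R$ with null complement on which $\mathcal T(r)=\R^{J+1}$. For $w>0$
and $r\in\mathcal R$, the derivative $D\Psi_{\bm\lambda}$ is then onto. By the implicit
function theorem, near each such point the equation
$\Psi_{\widetilde{\bm\lambda}}(\widetilde w,\widetilde r)=\Psi_{\bm\lambda}(w,r)$ has a
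positive solution that is continuous in $(w,r)$, for all $\widetilde{\bm\lambda}$ near
$\bm\lambda$. Cover the compact set by finitely many of these neighbourhoods, and join
the solutions along a Borel partition. Coordinate $0$ of the equation gives
$\sum_k\widetilde w_k=1$. \qed

\subsection{Proof of Theorem~\ref{thm3}}

We need an infinitesimal version of Proposition~\ref{prop}. For $v\in\mathcal C^K$, let
$$
y_v(w,r)=\sum_kw_kr_k\,v_k\odot e_k(r_k),
$$
which is minus the derivative of $\Psi_{\bm\lambda}(w,r)$ with respect to $\bm\lambda$
in the direction $v$.

\begin{lemma}\label{lem:inf}
Let $J$ be as in Proposition~\ref{prop} and let $v\ne0$. Then
$y_v(w,r)\notin\mathcal T(r)$ for almost every $(w,r)$.
\end{lemma}

\begin{proof}
Otherwise, by analyticity, $y_v\in\mathcal T(r)$ throughout an open box. We may take the
box so that the independence statements of Lemma~\ref{lem:vdm} hold on it. We show that
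$v_k\in\spn(\one,\lambda_k)$ for each $k$, which forces $v=0$.

In case (A1), linearity in $w$ gives, for each $k$,
$v_k\odot e_k=\sum_l(p_le_l+q_le_l')$ with analytic coefficients. Differentiate in $r_l$
for $l\ne k$. The coefficient of $e_l''$ gives $q_l\equiv0$, and that of $e_l'$ then
gives $p_l\equiv0$. Hence $v_k\in\spn(\one,\lambda_k)$.

In case (A2), write $y_v=\sum_k(p_ke_k+q_ke_k')$ and apply $\partial_k\partial_l$ for
$k\ne l$. The left side vanishes. The coefficient of $e_k''$ gives $\partial_lq_k=0$,
and that of $e_k'$ then gives $\partial_lp_k=0$. So the vectors
$w_kr_kv_k\odot e_k-p_ke_k-q_ke_k'$ depend on separate variables and sum to zero. Each
is therefore a constant vector $z_k$. Divide entrywise by $e_k$ and take the inner
product with any $\nu\perp\one,\lambda_k$. On an interval,
$$
w_k\ip{\nu}{v_k}\,r_k=\sum_j\nu_jz_{kj}e^{\lambda_{kj}r_k}.
$$
The function $r_k$ is not a linear combination of exponentials, so $\ip{\nu}{v_k}=0$.
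\end{proof}

Let $g(y,\bm\lambda')$ be the inner minimum in \eqref{crit} with $K'=K$ and with $y$ in
place of $\widehat s(X_i)$. It is continuous, and $1$-Lipschitz in $y$. Let
$\varrho(\bm\lambda')$ be the distance from $\bm\lambda'$ to the nearest relabelling of
$\bm\lambda$. We claim that for some $c_*>0$, with probability tending to one,
\begin{equation}\label{margin}
\frac1n\sum_{i=1}^ng\{s(X_i),\bm\lambda'\}\ge c_*\varrho(\bm\lambda')
\qquad\text{for all }\bm\lambda'\in\mathcal B_\delta^K .
\end{equation}
Both sides are invariant under relabelling of $\bm\lambda'$. It is thus enough to treat
$\bm\lambda'=\bm\lambda+tv$ with $(t,v)$ in
$$
\mathcal D=\{(t,v):t>0,\ \|v\|=1,\ \bm\lambda+tv\in\mathcal B_\delta^K,\
\varrho(\bm\lambda+tv)=t\}.
$$
The closure of $\mathcal D$ is compact. We show that, for each $(t,v)$ in this closure
and almost every $x$,
\begin{equation}\label{liminf}
\liminf_{\mathcal D\ni(t',v')\to(t,v)}\ g\{s(x),\bm\lambda+t'v'\}/t'>0 .
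\end{equation}

If $t>0$, then $\bm\lambda+tv$ is not a relabelling of $\bm\lambda$, and \eqref{liminf}
follows from Proposition~\ref{prop} and continuity. Let $t=0$ and suppose that
\eqref{liminf} fails at $x$. Then there are $(t_m,v_m)\to(0,v)$ and points
$\zeta_m=(w_m,r_m)$, converging to some $\zeta$, such that
$$
\Psi_{\bm\lambda+t_mv_m}(\zeta_m)-s(x)=o(t_m).
$$
In the limit $\Psi_{\bm\lambda}(\zeta)=s(x)$. For almost every $x$,
Proposition~\ref{prop} shows that $\zeta$ is one of the finitely many permutations of
$\{\omega(x),r(x)\}$. By Lemmas~\ref{lem:vdm} and~\ref{lem:inf}, for almost every $x$
the matrix $[D\Psi_{\bm\lambda},\,y_v]$ is injective at all these permutations. Taylor
expansion at $(\bm\lambda,\zeta)$ then bounds the norm of the left side from below by a
positive multiple of $t_m+\|\zeta_m-\zeta\|$. This contradiction proves \eqref{liminf}.

We finish with Wald's (1949) covering argument. By \eqref{liminf} and monotone
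convergence, each point of the closure has a neighbourhood over which the infimum of
$\min[1,g\{s(X),\bm\lambda+t'v'\}/t']$ has positive expectation. A finite subcover and
the law of large numbers give \eqref{margin}.

Let $R_n=n^{-1}\sum_i\|\widehat s(X_i)-s(X_i)\|=O_p(\epsilon_n)$. Evaluating
\eqref{crit} at the truth gives $D_n(K)\le R_n$. For $K'<K$, fix
$\lambda^*\in\mathcal B_\delta$ different from every $\lambda_k$, and extend any
candidate to $K$ subgroups by adding copies of $\lambda^*$. This cannot increase the
criterion, because zero weights are allowed. By \eqref{margin}, with probability tending
to one,
$$
D_n(K')\ge c_*\min_k\|\lambda^*-\lambda_k\|-R_n .
$$
This proves (i). When $\widehat K=K$, \eqref{margin} gives
$c_*\varrho(\widehat{\bm\lambda})\le D_n(K)+R_n\le2R_n$, which proves (ii).

For (iii), align the labels as in (ii) and put
$\widehat\zeta=\{\widehat\omega(x),\widehat r(x)\}$. Comparing $\widehat\zeta$ with the
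true value, and using that $\Psi$ is Lipschitz in $\bm\lambda$ on the compact parameter
set, gives $\|\Psi_{\bm\lambda}(\widehat\zeta)-s(x)\|=O_p(\epsilon_n)$. For almost every
$x$, the solutions of $\Psi_{\bm\lambda}(\zeta)=s(x)$ are finitely many, each gives the
true triples up to order, and $D\Psi_{\bm\lambda}$ is injective at each. By compactness,
the distance from $\widehat\zeta$ to this finite set is at most a constant, depending on
$x$, times $\|\Psi_{\bm\lambda}(\widehat\zeta)-s(x)\|$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in
latent structure models with many observed variables. \emph{Ann. Statist.} 37,
3099--3132.

Brinch, C. N. (2011). Non-parametric identification of the mixed proportional hazards
model with interval-censored durations. \emph{Econom. J.} 14, 343--350.

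Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. \emph{Trans. Amer.
Math. Soc.} 354, 151--178.

Draisma, J. (2008). A tropical approach to secant dimensions. \emph{J. Pure Appl.
Algebra} 212, 349--363.

Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams.
\emph{J. Res. Nat. Bur. Standards} 69B, 73--77.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the
identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.

Fei, T., Hanfelt, J. J. and Peng, L. (2024). Latent class proportional hazards
regression with heterogeneous survival data. \emph{Stat. Interface} 17, 79--90.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and
unidentifiable models. \emph{Biometrika} 61, 215--231.

Griffiths, P. and Harris, J. (1979). Algebraic geometry and local differential geometry.
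\emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 12, 355--452.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in
a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.

Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model.
\emph{Rev. Econ. Stud.} 51, 231--241.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and
sharp identified sets. arXiv:2603.24276.

Lou, Y., Du, M., Wu, Y. and Sun, J. (2026). Estimation of heterogeneous and functional
Cox model. arXiv:2611.19170.

Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of
projective varieties. \emph{Duke Math. J.} 173.

Mohammadi, F., Sidman, J. and Theran, L. (2025). Terracini matroids: algebraic matroids
of secants and embedded joins. arXiv:2511.03389.

Nagpal, C., Yadlowsky, S., Rostamzadeh, N. and Heller, K. (2021). Deep Cox mixtures for
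survival regression. \emph{Machine Learning for Healthcare}; arXiv:2101.06536.

Ridder, G. (1990). The non-parametric identification of generalized accelerated
failure-time models. \emph{Rev. Econ. Stud.} 57, 167--181.

Rosen, O. and Tanner, M. (1999). Mixtures of proportional hazards regression models.
\emph{Stat. Med.} 18, 1119--1131.

Sanyal, N. and Djangang, P. M. (2026). Latent-class additive hazards regression for
competing risks. arXiv:2612.37988.

Sun, J. (2006). \emph{The Statistical Analysis of Interval-Censored Failure Time Data}.
Springer.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge
University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} 20, 595--601.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of
real numbers by restricted Pfaffian functions and the exponential function.
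\emph{J. Amer. Math. Soc.} 9, 1051--1094.

\endgroup
\end{document}
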